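# Minimax Optimal Kernel Two-Sample Tests with Random Features in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Sriperumbudur (2025) showed that the spectral regularized kernel two-sample test keeps its minimax separation rate when the kernel is replaced by sufficiently many random features. With $n$ observations, smoothness $\theta$ and eigenvalue decay $i^{-\beta}$, their guarantee requires $n^{2(\beta+1)/(1+4\theta\beta)}$ features and improves on cubic time only if $\theta>\frac12+\frac1{4\beta}$. We determine the worst-case cost of attaining the minimax rate, up to constant factors. For every bounded feature law and every $\theta>\frac12-\frac1{4\beta}$, we give a test of finite-sample level $\alpha$ that attains this rate, retains $O(n^{2/(1+4\theta\beta)})$ features, and runs in time $O(n^{1+2/(1+4\theta\beta)})$, which is always subquadratic. Under exponential decay and $\theta>\frac12$, the time is $O(n\log n)$. We prove matching lower bounds for all tests that access the data through feature evaluations, however adaptively. A version that needs no knowledge of $\theta$ or $\beta$ loses only a factor $\sqrt{\log\log n}$ in the sample size.

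## 1 Introduction

Given independent samples from two distributions $P$ and $Q$, a two-sample test has to decide whether $P=Q$. Kernel methods handle this question on arbitrary domains, most commonly through the maximum mean discrepancy (MMD) of Gretton et al. (2012). Hagrass et al. (2024) proved that the MMD test is suboptimal against smooth alternatives separated in Hellinger distance. They also showed that whitening the mean embeddings by a regularized covariance operator restores minimax optimality. The resulting spectral regularized test takes time cubic in the sample size $n$.

Mukherjee and Sriperumbudur (2025) reduced this cost with random features (Rahimi and Recht, 2007). For a kernel

$$K(x,y)=\int_\Omega\varphi(x,\omega)\varphi(y,\omega)\,d\Xi(\omega),\tag{1}$$

they replace the integral by an average over $l$ independent draws from $\Xi$. Suppose that the likelihood ratio has smoothness $\theta>\frac12-\frac1{4\beta}$ and that the eigenvalues of the integral operator decay like $i^{-\beta}$. Their main result is that the minimax rate $n^{-4\theta\beta/(1+4\theta\beta)}$ is retained once $l\gtrsim n^{2(\beta+1)/(1+4\theta\beta)}$. The test costs $O(l^3+nl^2)$, which is subquadratic only for $\theta>1+\frac3{4\beta}$.

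This paper asks how much computation the minimax rate requires when the kernel is available through its features.

### 1.1 Contributions

(i) *A faster minimax optimal test.* For all $\theta>\frac12-\frac1{4\beta}$, we attain the minimax rate in time $O(n^{1+2/(1+4\theta\beta)})$. Neither the rate nor the time has a logarithmic loss, and no assumption is added. Under exponential decay and $\theta>\frac12$, the time is $O(n\log n)$. For the remaining $\theta$, we obtain the rates of Mukherjee and Sriperumbudur (2025) in subquadratic time (Section 4.3).

(ii) *A matching lower bound.* For each type of decay, there is a fixed feature law on which every minimax optimal test needs this many feature evaluations, up to a constant. The test may choose features and observations adaptively and compute without limit (Section 5.1).

(iii) *Adaptation.* A single test adapts to all $\theta$ and $\beta$. The factor $\log\log n$ of Mukherjee and Sriperumbudur (2025) becomes $\sqrt{\log\log n}$. Their adaptive guarantee requires at least order $n^2$ features, whereas our test draws at most $2n$ (Section 4.4).

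The main step is to find the useful features cheaply. At regularization level $\lambda$, about $1/\lambda$ features must be drawn, but only $k\asymp\lambda^{-1/\beta}$ are worth keeping. A candidate should be kept with probability comparable to its squared residual after ridge regression on the features already kept. To collect the candidates with residual near $2^{-i}$, it therefore suffices to inspect a fraction $2^{-i}$ of them, to accuracy $2^{-i}$. We show that about $2^ik$ suitably sampled observations give this accuracy. Each scale $i$ thus costs about $k/\lambda$ operations, up to logarithms.

### 1.2 Related work

Hagrass and Sriperumbudur (2026) extend spectral regularized tests to Sobolev alternatives, and Li and Yuan (2026) analyze the closely related moderated MMD. These are results on separation rates. For the alternatives studied here, the best cost guarantees we know of are those of Mukherjee and Sriperumbudur (2025).

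The unregularized MMD test has been accelerated by random features (Choi and Kim, 2024), coresets (Domingo-Enrich et al., 2023) and Nyström approximation (Chatalic et al., 2025). Choi et al. (2026) reach near-linear time for certain product kernels in fixed dimension. These guarantees concern MMD separation, or $L^2$ separation over Sobolev balls. For testing in kernel regression, Liu et al. (2018) study the smallest admissible dimension of a random projection.

Sampling features by ridge leverage scores goes back to Bach (2017) and Avron et al. (2017). The general-purpose implementations of Li et al. (2021) and Shahrampour and Kolouri (2019) form a full observation-by-candidate matrix, which is too expensive here. The fast samplers of Musco and Musco (2017) and Rudi et al. (2018) read exact entries of a Gram matrix, whereas inner products between our features are unknown expectations. We borrow the decreasing sequence of regularization levels from Rudi et al. (2018), and sampling by current residuals from Cohen et al. (2016). Tracking an expected residual operator by concavity follows the analysis of randomly pivoted Cholesky by Chen et al. (2025); see also Epperly (2026).

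Our final step is a sample-split witness test, as in Kübler et al. (2022) and Shekhar et al. (2022), calibrated by symmetry as in Efron (1969). The lower bound starts from the random-sign priors of Ingster (1987).

Sections 2 and 3 fix the notation and the problem. Section 4 presents the test and its guarantees, and Section 5 gives the lower bound and compares costs. Proofs are in Section 7, with supporting results in Appendix A.

## 2 Definitions, notations, and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For nonnegative numbers or matrices, $G\approx H$ means $\frac45H\preceq G\preceq\frac65H$. For bounded operators $A\succeq I$ and $B$, completing the square gives

$$\langle v,(A+BB^*)^{-1}v\rangle=\min_f\big\{\langle v-Bf,A^{-1}(v-Bf)\rangle+\|f\|^2\big\}.\tag{2}$$

Features are normalized so that $|\varphi|\le1$.

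### 2.1 Integral operator and effective dimension

Let $R=(P+Q)/2$, $u=dP/dR-1$ and $\rho^2=\|u\|^2_{L^2(R)}$. Then $|u|\le1$, and $\rho$ is equivalent to the Hellinger distance. On the space $L^2_0(R)$ of centered functions, the integral operator of $K$ is

$$\mathcal T=\int\bar\varphi_\omega\otimes\bar\varphi_\omega\,d\Xi(\omega),\qquad\bar\varphi_\omega=\varphi(\cdot,\omega)-\int\varphi(x,\omega)\,dR(x).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and put

$$\mathcal N_1(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad\mathcal G(2^{-J})=\sum_{t=0}^J\big(1+\mathcal N_1(2^{-t})\big).$$

### 2.2 Paired differences and dictionaries

Let $\nu=P\otimes Q$ and define $D:L^2_0(R)\to L^2(\nu)$ by $Df(x,y)=(f(x)-f(y))/2$. For centered $f$ we have $\int f\,dP=-\int f\,dQ=\langle f,u\rangle$. Hence

$$\int Df\,d\nu=\langle f,u\rangle,\qquad\tfrac12\|f\|^2\le\|Df\|^2=\tfrac12\big(\|f\|^2+\langle f,u\rangle^2\big)\le\|f\|^2.\tag{3}$$

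Set $\psi_\omega(x,y)=(\varphi(x,\omega)-\varphi(y,\omega))/2$, so that $|\psi_\omega|\le1$. The operator $\mathcal S=\int\psi_\omega\otimes\psi_\omega\,d\Xi$ equals $D\mathcal TD^*$. By (3), its $i$th eigenvalue is at most $\lambda_i$.

A *dictionary* is a list $\mathcal D=((\omega_j,w_j))_{j=1}^k$ with positive integer weights. Its total weight is $W=\sum_jw_j\ge k$. We associate with it

$$\Psi=(\sqrt{w_j}\,\psi_{\omega_j})_{j=1}^k,\qquad\Sigma=\int\Psi\Psi^\top d\nu,\qquad A=I+\sum_jw_j\,\psi_{\omega_j}\otimes\psi_{\omega_j}.$$

Then $|\Psi|^2\le W$, and (2) gives

$$\langle v,A^{-1}v\rangle=\min_{c\in\mathbb R^k}\big\{\|v-c^\top\Psi\|^2+|c|^2\big\}.\tag{4}$$

The *residual* of a feature, the *approximation error* and the *degrees of freedom* are

$$r(\omega)=\langle\psi_\omega,A^{-1}\psi_\omega\rangle\in[0,1],\qquad\mathcal E=\langle Du,A^{-1}Du\rangle,\qquad d(\gamma)=\operatorname{Tr}\big[\gamma\Sigma(I+\gamma\Sigma)^{-1}\big].$$

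We abbreviate $d=d(1)$. A subscript $t$ refers to the dictionary $\mathcal D_t$ constructed below.

## 3 Problem setup

### 3.1 Minimax testing

We observe independent samples $X_1,\dots,X_N$ from $P$ and $Y_1,\dots,Y_M$ from $Q$, and put $n=\min\{N,M\}$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $H_0:P=Q$ holds. We consider two kinds of eigenvalue decay:

$$\textbf{(P)}\ \ \lambda_i\le c_2i^{-\beta},\ \beta>1;\qquad\qquad\textbf{(E)}\ \ \lambda_i\le c_2e^{-\tau i},\ \tau>0.$$

Given one of them, $\mathcal P_{\theta,\Delta}$ is the set of pairs $(P,Q)$ that satisfy it and have

$$u\in\operatorname{Ran}(\mathcal T^\theta),\qquad\|\mathcal T^{-\theta}u\|\le c_1,\qquad\rho^2\ge\Delta.$$

These are the alternatives of Mukherjee and Sriperumbudur (2025), except that we do not bound the eigenvalues from below. A test *attains separation* $\Delta$ if its power is at least $1-\delta$ throughout $\mathcal P_{\theta,\Delta}$. The minimax rate is the smallest order of $\Delta$ attained by a level-$\alpha$ test.

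Comparing sums with integrals gives, for dyadic $\lambda\le\frac12$,

$$\mathcal N_1(\lambda)\le\mathcal G(\lambda)\lesssim\lambda^{-1/\beta}\ \text{ under (P)},\qquad\mathcal N_1(\lambda)\lesssim\log\tfrac1\lambda,\ \ \mathcal G(\lambda)\lesssim\log^2\tfrac1\lambda\ \text{ under (E)}.\tag{5}$$

### 3.2 Feature-based tests and their cost

A test is *feature-based* if it learns about the observations only through values $\varphi(X_a,\omega)$ and $\varphi(Y_a,\omega)$. The test of Mukherjee and Sriperumbudur (2025) is an example.

Our upper bounds charge one unit for a draw from $\Xi$, a feature evaluation, an elementary operation on real numbers, or a uniform or Gaussian random number. Sampling from a finite distribution then takes constant time after linear preprocessing, by the alias method. If drawing or evaluating a feature costs more, as on a high-dimensional Euclidean space, the bounds are multiplied by that cost. Our lower bound charges only for feature evaluations.

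## 4 Spectral regularized test with selected random features

### 4.1 Construction of the test

Form the pairs $(X_a,Y_a)$, $a\le n$, which are i.i.d. from $\nu$. Take three disjoint blocks $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$ of $m=\lfloor n/3\rfloor$ pairs each. A *pool* of size $s$ consists of the next $s$ unused pairs of $\mathcal Z_1$. If too few remain, the test stops and accepts $H_0$. Let $L=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large absolute constant.

We use a standard routine, Sketch, described in Lemma A.5. Given a matrix $V$, it provides fast estimates of the quadratic forms of $(I+VV^\top)^{-1}$ and $(I+V^\top V)^{-1}$.

**Selection.** Start with the empty dictionary $\mathcal D_0$. Round $t=0,1,\dots$ extends $\mathcal D_t$ to $\mathcal D_{t+1}$. Throughout the round, $\Psi$ and $r$ refer to $\mathcal D_t$.

1. Take a pool $z_1,\dots,z_s$ with $s=L(W_t+2^t)$. Let $V$ have rows $\Psi(z_a)^\top/\sqrt s$. Apply Sketch to $V$ to get estimates $\hat\ell_a$ of
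$$\ell_a=\Psi(z_a)^\top(I+V^\top V)^{-1}\Psi(z_a).$$
Let $(p_a)$ be the probability vector proportional to $(1+\hat\ell_a)$.

2. For each $i=0,\dots,t$, draw $s_i=L2^i(k_t+1)$ indices independently from $(p_a)$. An index drawn $n_a\ge1$ times receives weight $\pi_a=n_a/(s_i\,s\,p_a)$. Let $V_i$ have one row $\sqrt{\pi_a}\,\Psi(z_a)^\top$ for each such index, and let $b_i(\omega)$ have the corresponding entries $\sqrt{\pi_a}\,\psi_\omega(z_a)$. Apply Sketch to $V_i$ and define the score
$$\hat q_i(\omega)=1+2^i\cdot\big[\text{the estimate of }b_i(\omega)^\top(I+V_iV_i^\top)^{-1}b_i(\omega)\big].$$
It estimates $q_i(\omega)=1+2^ir(\omega)$.

3. For each $i=0,\dots,t$, draw $2^{t-i}$ new candidates from $\Xi$. Add a candidate $\omega$ to the dictionary with weight $2^i$ if
$$4\le\hat q_i(\omega)\le32\quad(\text{when }i<t),\qquad\hat q_i(\omega)\le32\quad(\text{when }i=t).$$

**Witness step.** Given a dictionary, take a pool of size $s=L(W+1)$ and let $V$ have rows $\Psi(z_a)^\top/\sqrt s$. Let $\hat\mu$ be the mean of $\Psi$ over $\mathcal Z_2$. Run $2sL$ iterations of the solver in Lemma A.5 on the system $(I+VV^\top)y=V\hat\mu$, and call the output $\hat y$. Put $h=(\hat\mu-V^\top\hat y)^\top\Psi$. This function approximates

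$$h^*=\hat\mu^\top(I+V^\top V)^{-1}\Psi.$$

Reject $H_0$ if

$$\sum_{z\in\mathcal Z_3}h(z)>\Big(2\log(1/\alpha)\sum_{z\in\mathcal Z_3}h(z)^2\Big)^{1/2}.\tag{6}$$

The *test with parameter* $\lambda=2^{-J}$ runs rounds $0,\dots,J-1$ and applies the witness step to $\mathcal D_J$. It draws fewer than $2/\lambda$ features. The weights are on the scale $1/\lambda$, so the identity matrix in $h^*$ acts as Tikhonov regularization at level $\lambda$.

### 4.2 Assumptions

**(A)** The spaces $\mathcal X$ and $\Omega$ are second countable, and (1) holds with a Borel probability measure $\Xi$ and a continuous $\varphi$ satisfying $|\varphi|\le1$.

**(B)** $\max\{N,M\}\le c_3n$.

These are the assumptions on the kernel and the sample sizes in Mukherjee and Sriperumbudur (2025). Their bound $|\varphi|\le\sqrt\kappa$ reduces to ours by rescaling, which changes only $c_1$ and $c_2$. We need (B) only for the lower bound.

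### 4.3 Test with a given regularization parameter

**Theorem 1 (Type-I error).** *Under (A), the test has level $\alpha$ for every $n$ and $\lambda$. The same holds for (6) with any dictionary built without using $\mathcal Z_3$.*

The next result, proved in Section 7.2, controls power and cost together.

**Theorem 2 (Separation boundary and cost).** *Suppose (A) holds, and let $\theta,c_1>0$ and $0<\delta<1$. There is a constant $C=C(\theta,c_1,\delta)$ with the following property. Let $n\ge C$, $0<\alpha<1$, and $\lambda=2^{-J}$ with $C\log n/n\le\lambda\le\frac12$. Suppose that $\|\mathcal T^{-\theta}u\|\le c_1$ and*

$$\rho^2\ge C\left\{\lambda^{2\theta}+\frac{\sqrt{\mathcal N_1(\lambda)\log(e/\alpha)}+\log(e/\alpha)}{n}\right\}.\tag{7}$$

*Then, with probability at least $1-\delta$, the test rejects, retains at most $C\mathcal G(\lambda)$ features, and costs at most*

$$C\,\mathcal G(\lambda)\big(n+\lambda^{-1}\log^4n\big).$$

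In the corollaries, the test is stopped, accepting $H_0$, if it exceeds the stated size or cost. Those bounds then hold on every input, and the level is unaffected. We take $n$ sufficiently large. Implicit constants depend only on $\alpha,\delta,\theta,c_1,c_2$ and $\beta$ or $\tau$.

**Corollary 3 (Polynomial decay).** *Suppose (A) and (P) hold, and choose $\lambda$ as in Section 7.3.*

*(i) If $\theta>\frac12-\frac1{4\beta}$, the test attains separation $O(n^{-4\theta\beta/(1+4\theta\beta)})$. It draws $O(n^{2\beta/(1+4\theta\beta)})$ features, retains $O(n^{2/(1+4\theta\beta)})$ of them, and costs*

$$O\big(n^{1+\frac{2}{1+4\theta\beta}}\big).$$

*(ii) If $\theta\le\frac12-\frac1{4\beta}$, it attains separation $O((\log n/n)^{2\theta})$ at cost $O(n^{1+1/\beta}\log^3n)$.*

Under exponential decay, our bound on $\mathcal G$ exceeds the one on $\mathcal N_1$ by a logarithm. The pruning procedure of Lemma A.7, applied before the witness step, removes this excess.

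**Corollary 4 (Exponential decay).** *Suppose (A) and (E) hold, and choose $\lambda$ as in Section 7.4.*

*(i) If $\theta>\frac12$, the test with pruning attains separation $O(\sqrt{\log n}/n)$, retains $O(\log n)$ features, and costs $O(n\log n)$.*

*(ii) If $\theta\le\frac12$, the test without pruning attains separation $O((\log n/n)^{2\theta})$ at cost $O(n\log^5n)$.*

### 4.4 Adaptation for the choice of regularization parameter

The rounds do not depend on $\lambda$, so one run serves all values of it. Let $\bar J=\lfloor\log_2n\rfloor$. The *adaptive test* applies the witness step at level $\alpha/\bar J$ to each of $\mathcal D_1,\dots,\mathcal D_{\bar J}$ as it is built, and stops at the first rejection.

**Theorem 5 (Adaptive test).** *Under (A), the adaptive test has level $\alpha$. For every $\theta>0$, it attains a separation of order*

$$\max\left\{\Big(\frac{\sqrt{\log\log n}}n\Big)^{\frac{4\theta\beta}{1+4\theta\beta}},\ \Big(\frac{\log n}n\Big)^{2\theta}\right\}\quad\text{under (P)},$$

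$$\max\left\{\frac{\sqrt{\log n\,\log\log n}}n,\ \Big(\frac{\log n}n\Big)^{2\theta}\right\}\quad\text{under (E)}.$$

*On these alternatives, with probability at least $1-\delta$, it rejects at a cost of the order given in Corollary 3 under (P), and at cost $O(n\log^5n)$ under (E). For any pair satisfying (P), including $P=Q$, its cost is $O(n^{1+1/\beta}\log^4n)$ with probability at least $1-\delta$.*

The factor $\sqrt{\log\log n}$ is the known price of adaptation in the Gaussian white noise model (Spokoiny, 1996). We do not prove its necessity here.

## 5 Computational complexity of minimax optimal tests

### 5.1 Lower bound

Put $k_n=n^{2/(1+4\theta\beta)}$ under (P) and $k_n=\log n$ under (E). Corollaries 3(i) and 4(i) attain separation of order $\Delta_n=\sqrt{k_n}/n$ at cost $O(nk_n)$. Neither order can be improved.

**Theorem 6 (Lower bound).** *Let $\alpha+\delta<1$ and $\theta,c_1,c_2>0$, and suppose (B) holds. Consider either (P) with $4\theta\beta>1$, or (E). There is a feature law $(\mathcal X,\Omega,\varphi,\Xi)$ satisfying (A), not depending on $n$, with the following properties.*

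*(i) For some $\gamma_0>0$ and all large $n$, no level-$\alpha$ test attains separation $\gamma_0\Delta_n$.*

*(ii) For every $\gamma>0$, there is $c>0$ such that, for all large $n$, every feature-based level-$\alpha$ test attaining separation $\gamma\Delta_n$ makes at least $c\,nk_n$ feature evaluations in expectation under a fixed null distribution.*

The condition $4\theta\beta>1$ holds throughout the range of Corollary 3(i). All distributions used as nulls or alternatives in the proof have $\lambda_i\asymp i^{-\beta}$, respectively $\lambda_i\asymp e^{-\tau i}$. The theorem therefore also holds under the two-sided decay conditions of Mukherjee and Sriperumbudur (2025).

The bound is a worst case over feature laws. It does not exclude faster algorithms for special kernels.

### 5.2 Comparison of computational complexities

The exact spectral regularized test costs $O(n^3)$. The table compares the two random feature tests at the same separation rate. A star marks a cost that is optimal by Theorem 6.

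| Regime | Mukherjee and Sriperumbudur (2025) | This paper |
|---|---|---|
| (P), $\theta>\frac12+\frac1{4\beta}$ | $n^{1+4(\beta+1)/(1+4\theta\beta)}$ | $n^{1+2/(1+4\theta\beta)}$ $(\star)$ |
| (P), $\frac12-\frac1{4\beta}<\theta\le\frac12+\frac1{4\beta}$ | $n^{6(\beta+1)/(1+4\theta\beta)}$ | $n^{1+2/(1+4\theta\beta)}$ $(\star)$ |
| (P), $\theta\le\frac12-\frac1{4\beta}$ | $n^{3+3/\beta}$ | $n^{1+1/\beta}\log^3n$ |
| (E), $\theta>\frac12$ | $n^{1+1/\theta}\log^2n$ | $n\log n$ $(\star)$ |
| (E), $\theta\le\frac12$ | $n^3$ | $n\log^5n$ |

For example, at $\beta=2$ and $\theta=\frac12$, the earlier random feature test uses $n^{6/5}$ features and is slower than the exact test. Ours retains $O(n^{2/5})$ features and costs $O(n^{7/5})$.

## 6 Conclusion

Throughout the range in which Mukherjee and Sriperumbudur (2025) prove minimax optimality, the worst-case cost of a minimax optimal feature-based test has the order of the sample size times the effective dimension. Below that range we match their rates at lower cost, but we do not claim that those rates or costs are optimal. We have also not determined the best separation for budgets of smaller order than $nk_n$. The constants are not optimized, and we report no experiments.

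## 7 Proofs

### 7.1 Proof of Theorem 1

Condition on everything except $\mathcal Z_3$. Then $h$ is fixed and satisfies $h(x,y)=-h(y,x)$. Under $H_0$, the variables $h(z)$, $z\in\mathcal Z_3$, are therefore independent and symmetric. Given their absolute values, Hoeffding's inequality for random signs bounds the probability of (6) by $\alpha$. Stopping early and accepting can only lower this probability. ∎

### 7.2 Proof of Theorem 2

We work with the *ideal run* defined before Proposition A.2, in which $\mathcal Z_1$ is unlimited and all scores are correct within a factor of two.

Put $\gamma=1/(128\lambda)$ and $\varepsilon=\delta/1000$. Then

$$\mathbb E\,\mathcal E_J\le\langle Du,(I+\gamma\mathcal S)^{-1}Du\rangle\le\langle u,(I+\gamma\mathcal T)^{-1}u\rangle\le\varepsilon\rho^2+c_1^2(\varepsilon\gamma)^{-2\theta}\le2\varepsilon\rho^2.$$

The first inequality is Proposition A.2(i). The second follows from (2) with $B=\sqrt\gamma\,D\mathcal T^{1/2}$ and $\|D\|\le1$. The third splits the spectrum of $\mathcal T$ at $1/(\varepsilon\gamma)$ and uses the source condition on the lower part. The last uses (7).

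Let $\Gamma=\sum_{t=0}^J(W_t+2^t)$. By Proposition A.2(ii), $\mathbb E\Gamma\le16/\lambda$. Markov's inequality and Proposition A.2 show that, except with probability $4\delta/10$,

$$\mathcal E_J\le\frac{\rho^2}{48},\qquad d_J\le\frac{70\,\mathcal N_1(\lambda)}\delta,\qquad k_J\le\frac{2560\,\mathcal G(\lambda)}\delta,\qquad\Gamma\le\frac{160}{\lambda\delta}.\tag{8}$$

On this event, all pools together contain at most $L\Gamma$ pairs. Moreover $2L\Gamma\le m$, because $\lambda\ge C\log n/n$. The pool of the witness step is independent of $\mathcal D_J$. Hence Proposition A.3 and (7) show that, given a dictionary satisfying (8), the witness step fails to reject with probability at most $\delta/10$.

By the coupling in Appendix A, outside a further event of probability $n^{-3}\le\delta/10$, the actual run equals the ideal run and all rounds obey the cost bound of Proposition A.1. Adding the cost of the witness step gives a total of

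$$O\big((k_J+1)(n+L^4\Gamma)\big).$$

By (8), this is the asserted bound. The exceptional probabilities sum to at most $6\delta/10$. ∎

### 7.3 Proof of Corollary 3

For (i), take $\lambda\asymp n^{-2\beta/(1+4\theta\beta)}$. The condition on $\theta$ says that $2\beta<1+4\theta\beta$. Thus $\lambda^{-1}\log^4n=o(n)$, and Theorem 2 applies. By (5), the right side of (7) is $O(n^{-4\theta\beta/(1+4\theta\beta)})$, and $\mathcal G(\lambda)=O(n^{2/(1+4\theta\beta)})$.

For (ii), take the smallest dyadic $\lambda\ge C\log n/n$. Since $2\theta\le1-\frac1{2\beta}$, the term $\lambda^{2\theta}$ dominates in (7). The cost follows from (5). ∎

### 7.4 Proof of Corollary 4

Part (ii) follows from Theorem 2 and (5), with the smallest dyadic $\lambda\ge C\log n/n$.

For (i), take $\lambda\asymp n^{-1/(2\theta)}$ and work on the event (8). There $k_J=O(\log^2n)$ and $W_J=O(1/\lambda)$. Proposition A.2(iv) gives $\mathbb E\,d_J(n)\le7\mathcal N_1(\lambda/n)=O(\log n)$. Hence $d_J(9k_J^2)\le d_J(n)=O(\log n)$, except with probability $\delta/10$.

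By Lemma A.7, except with probability $n^{-3}$, the pruned dictionary has size $O(\log n)$, total weight $O(\lambda^{-1}\log^4n)$ and approximation error at most $\rho^2/8$. Its degrees of freedom do not exceed its size. Proposition A.3 therefore gives rejection, except with probability $\delta/10$, when $\rho^2\ge C\sqrt{\log n}/n$.

Processing $\mathcal Z_2$ and $\mathcal Z_3$ costs $O(n\log n)$. All other costs, and all pool sizes, are $\lambda^{-1}(\log n)^{O(1)}$. This is $o(n)$ because $\theta>\frac12$. ∎

### 7.5 Proof of Theorem 5

Imagine that all stages are run regardless of earlier decisions. Then no witness function depends on $\mathcal Z_3$, so Theorem 1 and a union bound give level $\alpha$.

For the power, consider the stage $J$ at which $\lambda=2^{-J}$ is the smallest dyadic number above

$$\max\Big\{\big(\sqrt{\log\log n}/n\big)^{\frac{2\beta}{1+4\theta\beta}},\ \frac{C\log n}n\Big\}\ \text{ under (P)},\qquad\max\Big\{n^{-\frac1{2\theta}},\ \frac{C\log n}n\Big\}\ \text{ under (E)}.$$

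Repeat Section 7.2 with $\alpha/\bar J$ in place of $\alpha$. The additional witness steps do not change the law of the ideal dictionaries. The pools up to stage $J$ now contain at most $2L\Gamma\le m$ pairs. Since $\log(e\bar J/\alpha)=O(\log\log n)$, conditions (5) and (7) give the stated separations.

The cost up to stage $J$ is

$$O\Big(n\sum_{t\le J}(k_t+1)+(k_J+1)L^4\Gamma\Big).$$

By Proposition A.2(iii), the sum has expectation $O(\lambda^{-1/\beta})$ under (P) and $O(\log^3n)$ under (E). One more use of Markov's inequality proves the cost bounds on the alternatives. This cost calculation does not use the separation, so taking $J=\bar J$ proves the last assertion. ∎

### 7.6 Proof of Theorem 6

Let $\mathcal X=\{-1,1\}^{\mathbb N}$, $\Omega=\{1,2,\dots\}$ and $\varphi(x,j)=\sqrt{a_0}\,x_j$. Let $\Xi$ have masses

$$\xi_j=(1-2^{1-\beta})\,2^{-\beta\lfloor\log_2j\rfloor}\ \text{ under (P)},\qquad\xi_j=(e^\tau-1)e^{-\tau j}\ \text{ under (E)}.$$

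Choose $a_0\in(0,1]$ so small that the sequence $\frac32a_0\xi_j$ obeys the required eigenvalue bound. The null is $P=Q=U$, the uniform law, for which $\lambda_j=a_0\xi_j$.

Fix $\gamma>0$, put $\Delta=\gamma\Delta_n$, and let $n$ be large. In both cases $n\Delta^2\to0$.

**Step 1: the alternatives.** Under (P), let $k$ be the largest power of two with $c_1^2(a_0\xi_k/2)^{2\theta}\ge2\Delta$, and let $\mathcal I=\{k,\dots,2k-1\}$. Then $k\asymp\gamma^{-1/(2\theta\beta)}k_n$. Under (E), let $k=\lfloor\log n/(4\theta\tau)\rfloor$ and $\mathcal I=\{1,\dots,k\}$.

Put $\epsilon=\sqrt{2\Delta/k}$. For $\sigma\in\{-1,1\}^{\mathcal I}$, define

$$u_\sigma=\epsilon\sum_{j\in\mathcal I}\sigma_jx_j,\qquad E_\sigma=\{|u_\sigma|\le\tfrac12\},\qquad R_\sigma=U(\,\cdot\mid E_\sigma).$$

By the symmetry $x\mapsto-x$, all coordinates are centered under $R_\sigma$. Thus $P_\sigma=(1+u_\sigma)R_\sigma$ and $Q_\sigma=(1-u_\sigma)R_\sigma$ are probability measures, with $R=R_\sigma$ and $u=u_\sigma$. We check that $(P_\sigma,Q_\sigma)\in\mathcal P_{\theta,\Delta}$.

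Under (E), $\|u_\sigma\|_\infty=\sqrt{2k\Delta}\to0$, so $R_\sigma=U$ and $\rho^2=2\Delta$. Moreover,

$$\|\mathcal T^{-\theta}u_\sigma\|^2\le2\Delta(a_0\xi_k)^{-2\theta}=O(\Delta\sqrt n)\to0.$$

Under (P), we have $\int_{E_\sigma^c}u_\sigma^2\,dU\le4\int u_\sigma^4\,dU\le48\Delta^2$. Conditioning on $E_\sigma$ cannot increase the second moment of $u_\sigma$. Hence $\Delta\le\rho^2\le2\Delta$.

The variables $(\sigma_jx_j)_{j\in\mathcal I}$ are exchangeable under $R_\sigma$ and independent of the other coordinates. The covariance matrix of $(x_j)_{j\in\mathcal I}$ therefore has eigenvector $\sigma$, with eigenvalue $\rho^2/(2\Delta)\in[\frac12,1]$. Its other eigenvalues are equal, and they lie in $[1,\frac32]$ because the trace is $k\ge2$. It follows that $\frac12a_0\xi_j\le\lambda_j\le\frac32a_0\xi_j$ for all $j$.

Since $\xi_j$ is constant on $\mathcal I$, the function $u_\sigma$ is an eigenfunction of $\mathcal T$ with eigenvalue at least $a_0\xi_k/2$. The choice of $k$ gives $\|\mathcal T^{-\theta}u_\sigma\|\le c_1$.

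**Step 2: passage to product measures.** Let $p=dP_\sigma/dU$ and $\tilde p=\prod_{j\in\mathcal I}(1+\epsilon\sigma_jx_j)$. In $L^2(U)$,

$$\|\tilde p\|^2=(1+\epsilon^2)^k\le e^{2\Delta},\qquad\|\tilde p-1-u_\sigma\|^2=(1+\epsilon^2)^k-1-k\epsilon^2=O(\Delta^2).$$

Hoeffding's inequality gives $U(E_\sigma^c)\le2e^{-1/(16\Delta)}$. On $E_\sigma$ we have $p=(1+u_\sigma)/U(E_\sigma)\ge\frac12$, and elsewhere $p=0$. Thus

$$\int(\sqrt p-\sqrt{\tilde p})^2dU\le2\int_{E_\sigma}(p-\tilde p)^2dU+\|\tilde p\|\,U(E_\sigma^c)^{1/2}=O(\Delta^2).$$

The same holds for $Q_\sigma$, with $-\sigma$ in the product. Squared Hellinger distance is subadditive over independent observations. Replacing $(P_\sigma,Q_\sigma)$ by the product measures therefore changes the law of the data by $O(\sqrt n\,\Delta)=o(1)$ in total variation.

**Step 3: information gained by adaptive queries.** Consider a level-$\alpha$ test attaining separation $\Delta$, and let $B$ be its expected number of evaluations under the null. Put $n'=N+M$, and multiply every $Y_a$ by $-1$.

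Give the test its random seed and all coordinates outside $\mathcal I$ for free. These have the same law under all hypotheses and are independent of the rest. What remains is an $n'\times k$ array of signs. Under the null $\mathbb P_0$, the signs are independent and fair. Let $\bar{\mathbb P}$ be the mixture of the product alternatives over uniform $\sigma$. Under $\bar{\mathbb P}$, given $\sigma$, the signs are independent and those in column $j$ have mean $\epsilon\sigma_j$.

We may assume that no entry is queried twice. Let $T\le n'k$ be the number of queries to the array, and let $j_t$ be the column of query $t$. Just before that query, let $m_{j,t}$ and $S_{j,t}$ be the number and the sum of the revealed signs in column $j$.

The likelihood of the history factorizes over columns, since each query is determined by the earlier answers and the free information. The posterior mean of $\sigma_j$ is thus $\tanh(S_{j,t}\operatorname{artanh}\epsilon)$. Under $\bar{\mathbb P}$, the next answer has conditional mean $b_t$ with

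$$|b_t|\le\min\{\epsilon,\ 2\epsilon^2|S_{j_t,t}|\}.$$

The Kullback–Leibler divergence of a fair sign from this law is $-\frac12\log(1-b_t^2)\le b_t^2$. By the chain rule, the laws of the transcript satisfy

$$\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le4\epsilon^4\,\mathbb E_0\sum_{t\le T}S_{j_t,t}^2.$$

To bound the sum, use the potential $\sum_j(n'-m_{j,t})S_{j,t}^2$, which starts at zero and is nonnegative. Under $\mathbb P_0$, its conditional expected increment at query $t$ is

$$n'-m_{j_t,t}-1-S_{j_t,t}^2\le n'-S_{j_t,t}^2.$$

Summing up to the bounded stopping time $T$ gives $\mathbb E_0\sum_{t\le T}S_{j_t,t}^2\le n'\,\mathbb E_0T$. Therefore

$$\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le16\,\Delta^2k^{-2}\,n'\min\{B,n'k\}.$$

**Step 4: conclusion.** By Step 2 and Pinsker's inequality, $1-\delta\le\alpha+\sqrt{\mathrm{KL}/2}+o(1)$. Using (B), we obtain

$$\min\{B,n'k\}\ge\frac{c'k^2}{n\Delta^2}=\frac{c'nk^2}{\gamma^2k_n},\tag{9}$$

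where $c'>0$ does not depend on $\gamma$. For fixed $\gamma$ we have $k\asymp k_n$, which proves (ii).

An arbitrary test can be simulated by reading the whole array, so (9) applies to it with $B=\infty$. This forces $\gamma^2k_n/k$ to exceed a positive constant independent of $\gamma$. That quantity has order $\gamma^{2+1/(2\theta\beta)}$ under (P) and $\gamma^2$ under (E). For small $\gamma$ this is a contradiction, which proves (i). ∎

## A Technical results

In this appendix, $n$ exceeds an absolute constant, and $\mathcal Z_1$ is extended to an infinite i.i.d. sequence from $\nu$. Each pool size is determined by the past, so each pool is conditionally an i.i.d. sample. We only consider rounds with $2^t\le n$. Whichever candidates are accepted, $k_t\le2n$ and $W_t\le t2^t$, so the pool of such a round has at most $n^3$ pairs.

**Proposition A.1 (Accuracy and cost of a round).** *Condition on $\mathcal D_t$.*

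*(i) For each fixed $\omega$ and $i\le t$, with probability at least $1-n^{-5}$, we have $q_i(\omega)/2\le\hat q_i(\omega)\le2q_i(\omega)$.*

*(ii) With probability at least $1-n^{-4}$, round $t$ costs $O(L^4(W_t+2^t)(k_t+1))$.*

*Proof.* Write $k=k_t$ and $W=W_t$. Let $F=(\Psi,\,2^{i/2}\psi_\omega)$, with values in $\mathbb R^{k+1}$, and define

$$H_0=I+\int FF^\top d\nu,\qquad H_1=I+\frac1s\sum_aF(z_a)F(z_a)^\top,\qquad H_2=I+\sum_a\pi_aF(z_a)F(z_a)^\top.$$

Since $|F|^2\le W+2^t=s/L$, Lemma A.4 gives $H_1\approx H_0$, except with probability $n^{-7}$.

We next bound the leverage of $F$ on the pool, uniformly in $\omega$. Let $\|\cdot\|_s$ be the empirical $L^2$ norm. For $v=(c,b)\in\mathbb R^k\times\mathbb R$,

$$c^\top(I+V^\top V)c=|c|^2+\|c^\top\Psi\|_s^2\le|c|^2+2\|v^\top F\|_s^2+2^{i+1}b^2\le2^{i+1}v^\top H_1v.$$

By Cauchy–Schwarz,

$$(v^\top F(z_a))^2\le2\ell_a\,c^\top(I+V^\top V)c+2^{i+1}b^2\le2^{i+2}(1+\ell_a)\,v^\top H_1v.$$

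Taking the supremum over $v$ yields

$$F(z_a)^\top H_1^{-1}F(z_a)\le2^{i+2}(1+\ell_a).\tag{10}$$

By Lemma A.5, except with probability $sn^{-10}\le n^{-7}$, we have $\hat\ell_a\approx\ell_a$ for all $a$. Since $s^{-1}\sum_a\ell_a\le k$, this implies

$$sp_a\ge\frac23\cdot\frac{1+\ell_a}{k+1}.$$

Condition on the pool and on $(p_a)$, and apply Lemma A.4 to the vector $F(z_a)/\sqrt{sp_a}$, with $a$ drawn from $(p_a)$. Its second moment is $H_1-I$. By (10), we may take $\mu=6\cdot2^i(k+1)=6s_i/L$. Thus $H_2\approx H_1$, except with probability $n^{-7}$.

By (2) and (4), the minimum over $c$ of $(c,1)^\top H(c,1)$ equals $q_i(\omega)$ for $H=H_0$. For $H=H_2$, it equals

$$1+2^i\,b_i(\omega)^\top(I+V_iV_i^\top)^{-1}b_i(\omega).$$

The sketch of $V_i$ adds a third factor in $[\frac45,\frac65]$, except with probability $n^{-10}$. Since $(4/5)^3>\frac12$ and $(6/5)^3<2$, part (i) follows.

For (ii), fix any one $\omega$. With probability at least $1-n^{-4}$, the relation $H_2\approx H_1$ holds for all $i\le t$. Taking traces of the leading $k\times k$ blocks gives $\|V_i\|_F^2\le\frac65(k+W)\le3W$. Also $\|V\|_F^2\le W$, and all these matrices have at most $s$ rows.

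Each of the $t+2=O(L)$ sketches therefore costs $O(L^2s(k+1))$. This bound also covers evaluating $\Psi$ on the pool and computing the $\hat\ell_a$. At scale $i$, drawing the indices and scoring the candidates costs

$$O(2^{t-i}Ls_i)=O(L^22^t(k+1)).$$

Summing these costs proves (ii). ∎

**The ideal run.** Replace each $\hat q_i(\omega)$ by the nearest point of $[q_i(\omega)/2,\,2q_i(\omega)]$, and use the extended $\mathcal Z_1$. Couple this run with the actual one by using the same data and random numbers.

The candidates of a round are independent of its score functions, and there are at most $2n$ candidates in all. By Proposition A.1, Fubini's theorem and a union bound along the ideal run, the following holds except with probability $n^{-3}$: no candidate's score is changed, and every round obeys the cost bound. On this event the two runs coincide as long as the actual $\mathcal Z_1$ is not exhausted.

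**Proposition A.2 (The selected dictionary).** *In the ideal run, for $\lambda=2^{-J}\in[\frac1n,\frac12]$:*

*(i) $\mathbb EA_J^{-1}\preceq(I+\mathcal S/(128\lambda))^{-1}$;*

*(ii) $\mathbb EW_J\le7/\lambda$;*

*(iii) $\mathbb Ek_J\le256\,\mathcal G(\lambda)$;*

*(iv) $\mathbb E\,d_J(\gamma)\le7\mathcal N_1(\lambda/\gamma)$ for every fixed $\gamma>0$.*

*Proof.* Consider round $t$. Let $\mathcal F_t$ contain everything generated before its candidates are drawn. Let $\Omega_i\subset\Omega$ be the set accepted at scale $i$, which is determined by $\mathcal F_t$. The acceptance rule and the accuracy of the scores give

$$2^ir(\omega)\le63\ \text{ on }\Omega_i,\qquad2^ir(\omega)\ge1\ \text{ on }\Omega_i\text{ if }i<t.\tag{11}$$

Hence each $\omega$ belongs to at most seven of the sets $\Omega_i$.

Each $\omega$ also belongs to at least one of them. If $2^tr(\omega)<7$, its score at scale $t$ is below $16$. Otherwise, since $r\le1$, some $i\le t$ has $7\le2^ir(\omega)<14$, and the score at that scale lies in $[4,30)$.

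Scale $i$ has $2^{t-i}$ candidates, each carrying weight $2^i$. Consequently,

$$2^t\mathcal S\preceq\mathbb E[A_{t+1}-A_t\mid\mathcal F_t]\preceq7\cdot2^t\mathcal S,\qquad\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]\le7\cdot2^t.\tag{12}$$

This proves (ii) and shows that $\mathbb E(A_J-I)\preceq7\mathcal S/\lambda$. The operators $A_J-I$ and $\Sigma_J$ have the same nonzero eigenvalues, and $x\mapsto x/(1+x)$ is operator concave and operator monotone. Thus

$$\mathbb E\,d_J(\gamma)\le\sum_i\frac{7\gamma\lambda_i}{\lambda+7\gamma\lambda_i}\le7\mathcal N_1(\lambda/\gamma),$$

which is (iv).

Given $\mathcal F_t$, apply Lemma A.6 to the independent vectors $2^{i/2}\mathbf 1_{\Omega_i}(\omega)\psi_\omega$, one for each candidate. By (11) and (12),

$$\mathbb E[A_{t+1}^{-1}\mid\mathcal F_t]\preceq(A_t+2^t\mathcal S/64)^{-1}.$$

Suppose that $\mathbb EA_t^{-1}\preceq\bar A^{-1}$ for a deterministic $\bar A\succeq I$. Apply (2) with $BB^*=2^t\mathcal S/64$. The expectation of a minimum is at most the minimum of the expectations, so $\mathbb EA_{t+1}^{-1}\preceq(\bar A+2^t\mathcal S/64)^{-1}$. Induction from $A_0=I$ gives

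$$\mathbb EA_t^{-1}\preceq\big(I+(2^t-1)\mathcal S/64\big)^{-1},$$

and (i) follows.

Finally, (11) implies $\sum_{i<t}2^{-i}\mathbf 1_{\Omega_i}\le2r$. Therefore

$$\mathbb E[k_{t+1}-k_t\mid\mathcal F_t]\le1+2^{t+1}\int r\,d\Xi=1+2^{t+1}\operatorname{Tr}(A_t^{-1}\mathcal S).$$

For $t\ge1$, part (i) bounds the expectation of the right side by $1+256\,\mathcal N_1(2^{-t})$. Round $0$ adds at most one feature. Summing proves (iii). ∎

**Proposition A.3 (The witness step).** *For $0<\delta<1$, there is $C=C(\delta)$ with the following property. Let $n\ge C$, and fix a dictionary with $W\le n$ and $\mathcal E\le\rho^2/8$. If*

$$n\rho^2\ge C\big\{\sqrt{d\log(e/\alpha)}+\log(e/\alpha)\big\},$$

*then the witness step rejects with probability at least $1-\delta$. For any dictionary, its cost is $O((k+1)(n+L^2(W+1)))$.*

*Proof.* The cost follows from the description of the step and Lemma A.5(i). Put $\mu=\int\Psi\,d\nu$, $H=I+\Sigma$ and $\eta=\mu^\top H^{-1}\mu$.

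We first show that $\eta\ge\rho^2/4$. Let $c$ attain the minimum in (4) for $v=Du$. Then $\mathcal E=\|Du\|^2-c^\top Hc$, so $c^\top Hc\le\rho^2$. Write $c^\top\Psi=Df$ with $f\in L_0^2(R)$. By (3), $\|u-f\|^2\le2\mathcal E\le\rho^2/4$, and hence $c^\top\mu=\langle f,u\rangle\ge\rho^2/2$. Cauchy–Schwarz gives $\eta\ge(c^\top\mu)^2/(c^\top Hc)\ge\rho^2/4$.

Let $\hat H=I+V^\top V$. By Lemma A.4, $\hat H\approx H$ except with probability $n^{-3}$.

The exact solution $y$ of the linear system satisfies $\hat\mu-V^\top y=\hat H^{-1}\hat\mu$ and $y^\top(I+VV^\top)y\le|\hat\mu|^2\le W$. Also $\operatorname{Tr}(I+VV^\top)\le2s$. Lemma A.5(i) therefore gives $\mathbb E\|h-h^*\|_\infty^2\le W^2e^{-L}$. Thus $\|h-h^*\|_\infty\le1/n$, except with probability $n^{-3}$.

Condition on a pool with $\hat H\approx H$. Then $\hat H^{-1}\succeq\frac56H^{-1}$ and $\hat H^{-1}\Sigma\hat H^{-1}\preceq2H^{-1}$. Since $\operatorname{Cov}(\hat\mu)\preceq\Sigma/m$,

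$$\mathbb E\int h^*d\nu\ge\tfrac56\eta,\qquad\operatorname{Var}\Big(\int h^*d\nu\Big)\le\frac{2\eta}m,\qquad\mathbb E\|h^*\|^2\le2\Big(\eta+\frac dm\Big).$$

Put $\varepsilon=\delta/5$. By taking $C$ large, we can make $m\eta$ as large as needed. Chebyshev's and Markov's inequalities then give, outside a further event of probability $2\varepsilon$,

$$\int h\,d\nu\ge\frac\eta2,\qquad\|h\|^2\le\frac5\varepsilon\Big(\eta+\frac dm\Big).$$

Given such an $h$, the same two inequalities give, except with probability $2\varepsilon$,

$$\sum_{\mathcal Z_3}h\ge\frac{m\eta}2-\|h\|\sqrt{m/\varepsilon},\qquad\sum_{\mathcal Z_3}h^2\le\frac{m\|h\|^2}\varepsilon.$$

Since $(1+\sqrt{2\log(1/\alpha)})^2\le3\log(e/\alpha)$, inequality (6) holds as soon as

$$(m\eta)^2>60\,\varepsilon^{-2}\log(e/\alpha)\,(m\eta+d).$$

This follows from the hypothesis for large $C$. The total exceptional probability is $4\varepsilon+2n^{-3}\le\delta$. ∎

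**Lemma A.4 (Second moment estimation).** *Let $F,F_1,\dots,F_s$ be i.i.d. in $\mathbb R^p$, and let $H=I+\mathbb EFF^\top$. Suppose that $F^\top H^{-1}F\le\mu$ almost surely, where $\mu\ge1$. Then $I+s^{-1}\sum_aF_aF_a^\top\approx H$, except with probability $2p\,e^{-s/(54\mu)}$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $p\times p$ matrices with $\|Z_a\|\le\mu$ and $\|\sum_a\mathbb EZ_a^2\|\le v$, it gives

$$\mathbb P\Big(\Big\|\sum_aZ_a\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2\mu x/3}\Big).$$

Take $Z_a=H^{-1/2}(F_aF_a^\top-\mathbb EFF^\top)H^{-1/2}$, $v=s\mu$ and $x=s/5$. ∎

Part (i) of the next lemma is due to Leventhal and Lewis (2010). Part (ii) is a version of the random projection method of Spielman and Srivastava (2011).

**Lemma A.5 (Solver and Sketch).** *Let $V\in\mathbb R^{p\times k}$ with $p\ge1$ and $k\ge0$. Put $G=I+VV^\top$, $g=\operatorname{Tr}G$ and $\|y\|_G^2=y^\top Gy$.*

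*(i) For the system $Gy=b$, there is a randomized solver whose output after $T$ iterations satisfies $\mathbb E\|\hat y-y\|_G^2\le e^{-T/g}\|y\|_G^2$. Its cost is $O((p+T)(k+1))$.*

*(ii) After preprocessing of cost $O(L(L+\log g)g(k+1))$, one can estimate $b^\top G^{-1}b$ at cost $O(Lp)$ and $v^\top(I+V^\top V)^{-1}v$ at cost $O(L(k+1))$. For each fixed $b$ or $v$, the estimate is $\approx$ the true value, except with probability $n^{-10}$.*

*Proof.* (i) Start at $\hat y=0$. Choose coordinate $a$ with probability $G_{aa}/g$, and add $(b-G\hat y)_a/G_{aa}$ to it. If $V^\top\hat y$ is maintained, an iteration costs $O(k+1)$. With $e=\hat y-y$, the quantity $\|e\|_G^2$ decreases by $(Ge)_a^2/G_{aa}$. The expected decrease is $|Ge|^2/g\ge\|e\|_G^2/g$, because $G\succeq I$.

(ii) For independent standard Gaussian vectors $\zeta\in\mathbb R^p$ and $\zeta'\in\mathbb R^k$, set

$$y=G^{-1}(\zeta+V\zeta'),\qquad c=\zeta'-V^\top y=(I+V^\top V)^{-1}(\zeta'-V^\top\zeta).$$

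These are centered Gaussian vectors with covariances $G^{-1}$ and $(I+V^\top V)^{-1}$. Compute $\hat y$ by $\lceil g(L+2\log g)\rceil$ iterations of (i), and put $\hat c=\zeta'-V^\top\hat y$. Repeat independently $L$ times. The estimates are the averages of $(b^\top\hat y)^2$ and $(v^\top\hat c)^2$.

With the exact vectors, each average would equal its target times a $\chi_L^2/L$ variable. This variable lies in $[0.95^2,1.05^2]$ except with probability $2e^{-c_0L}$, for an absolute $c_0>0$.

Since $\mathbb E\|y\|_G^2=p\le g$, part (i) and Markov's inequality show that

$$|\hat y-y|^2+|\hat c-c|^2=\|\hat y-y\|_G^2\le\frac1{625g}$$

in all repetitions, except with probability $625Le^{-L}$. Both covariance matrices are $\succeq I/g$. The solver therefore changes the square root of either estimate by at most $0.04$ times the square root of its target. Finally, $[0.91^2,1.09^2]\subset[\frac45,\frac65]$. ∎

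**Lemma A.6 (Expected inverse).** *Let $A\succeq I$ be a bounded operator. Let $X=\sum_jv_j\otimes v_j$ be a finite sum, where the $v_j$ are independent and $\langle v_j,A^{-1}v_j\rangle\le b$. Then*

$$\mathbb E(A+X)^{-1}\preceq\Big(A+\frac{\mathbb EX}{b+1}\Big)^{-1}.$$

*Proof.* After conjugating by $A^{-1/2}$, we may assume that $A=I$. Put $B=\mathbb EX$. Independence and $(v_j\otimes v_j)^2\preceq b\,v_j\otimes v_j$ give $\mathbb EX^2\preceq B^2+bB$.

For self-adjoint $Z$, the operator $((I+X)^{-1}-Z)\,X(I+X)\,((I+X)^{-1}-Z)$ is positive. Expanding it gives

$$X(I+X)^{-1}\succeq XZ+ZX-Z(X+X^2)Z.$$

Choose $Z=((b+1)I+B)^{-1}$ and take expectations. This yields $\mathbb E[X(I+X)^{-1}]\succeq BZ$. Subtracting both sides from $I$ proves the claim. ∎

The row exchange in the last lemma is the maximum-volume method of Gu and Eisenstat (1996). We count an eigendecomposition of a $k\times k$ matrix as $O(k^3)$ operations.

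**Lemma A.7 (Pruning).** *Let $\mathcal D$ have size $1\le k\le2n$, and put $\gamma=9k^2$. Using a pool of size $L\gamma W$ and $O(LW)k^{O(1)}$ operations, one can construct a dictionary $\mathcal D'$ such that, except with probability $n^{-3}$,*

$$k'\le\tfrac52d(\gamma),\qquad W'\le\gamma W,\qquad\mathcal E'\le6\mathcal E.$$

*Proof.* Let $\hat\Sigma$ be the second moment of $\Psi$ on the pool. By Lemma A.4, we have $I+\gamma\hat\Sigma\approx I+\gamma\Sigma$ with the stated probability. Let the columns of $O\in\mathbb R^{k\times k'}$ be orthonormal eigenvectors for the eigenvalues of $\gamma\hat\Sigma$ that exceed one. By the min–max principle, $\gamma\Sigma$ has at least $k'$ eigenvalues of size at least $\frac23$. Hence $k'\le\frac52d(\gamma)$.

Choose a set $\mathcal I$ of $k'$ rows of $O$, at each step taking the row farthest from the span of those already chosen. The squared distances sum to at least one at each step, so $k^{-k'/2}\le|\det O_{\mathcal I}|\le1$. While an entry of $OO_{\mathcal I}^{-1}$ exceeds $2$ in absolute value, exchange the corresponding two rows. By Cramer's rule, each exchange more than doubles $|\det O_{\mathcal I}|$, so there are at most $k\log_2k$ exchanges. At the end,

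$$\|O_{\mathcal I}^{-1}\|=\|OO_{\mathcal I}^{-1}\|\le2k.$$

Define $\mathcal D'=((\omega_j,\gamma w_j))_{j\in\mathcal I}$.

Let $c$ attain the minimum in (4) for $v=Du$. There is a vector $c'$ supported on $\mathcal I$ with $O^\top c'=O^\top c$ and $|c'|\le2k|c|$; if $k'=0$, take $c'=0$. The difference $e=c-c'$ is orthogonal to the columns of $O$, and $|e|^2\le\gamma|c|^2$. Therefore

$$\|e^\top\Psi\|^2\le\frac5{4\gamma}\,e^\top(I+\gamma\hat\Sigma)e\le\frac5{2\gamma}|e|^2\le\frac52|c|^2.$$

In $\mathcal D'$, the function $c'^\top\Psi$ has coefficients $c'_{\mathcal I}/\sqrt\gamma$, whose norm is at most $|c|$. By (4),

$$\mathcal E'\le2\|Du-c^\top\Psi\|^2+5|c|^2+|c|^2\le6\mathcal E.\qquad∎$$
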